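# The Resolution Scaling Law of Transformer Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law guarantees for Transformer operator networks assume a training grid that resolves every input function. We determine what happens on coarser meshes. The target is a $\gamma$-Hölder operator on an unknown class of $C^\alpha$ functions on $[0,1]^{d_1}$ whose $L^2$ covering dimension is $d$. Each training input is observed at its own $m$ random points, and the predictor is tested at full resolution. Two scales govern learning to error $\epsilon$:
$$k_\epsilon=\frac d\gamma\log_2\frac1\epsilon,\qquad m_\epsilon=\epsilon^{-\frac{2d_1}{\gamma(2\alpha+d_1)}}.$$
Learning becomes possible at $m=(1+o(1))k_\epsilon$, exponentially below the resolution that a shared grid needs. From there up to $m_\epsilon^{1-\delta}$, for any $\delta>0$, the minimax number of training functions is $(m_\epsilon/m)^{(1+o(1))k_\epsilon}$. A power law in the data size begins at $m=m_\epsilon^{1+o(1)}$. The lower bounds hold for every learner, and the coarse-mesh upper bound is attained by a learner that returns a two-block softmax Transformer. Together these results give the logarithm of the minimax risk, with its leading constant, jointly in data size and resolution. Finally, choosing meshes sequentially restores a power law with only $\epsilon^{-\delta}$ sensors per function.

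## 1 Introduction

Operator learning estimates a map between function spaces, such as the solution map of a differential equation, from input–output pairs (Lu et al., 2021; Li et al., 2021). The functions are only seen at finitely many points. A data set therefore has two sizes: the number of functions and the resolution of each.

Transformers treat point values as tokens and accept meshes that change from sample to sample (Hao et al., 2023). This suggests training on coarse data and predicting on fine data, which is called zero-shot super-resolution. Both successes (Li et al., 2021) and failures (Sakarvadia et al., 2025) have been reported.

Without structure on the inputs, no power law holds for Lipschitz operators (Adcock et al., 2025). Yan et al. (2026) obtain power laws for Transformers when the input class has finite covering dimension. Their theorem uses a shared grid of about $\epsilon^{-(d_1/\alpha)(1+2/\gamma)}$ points and gives no lower bound. Subedi and Tewari (2026) study super-resolution, mainly of the output grid, and obtain bounds with a term polynomial in the training mesh width. Weihs et al. (2026, Remark 3.16) raise the problem of a joint bound in samples and sensors for kernel methods. This leads to the following question.

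<p align="center"><i>How coarse can the training functions be, and how much data does the lost resolution cost?</i></p>

We answer it under the assumptions of Yan et al. Our contributions are as follows.

- **Resolution scaling.** Theorem 1 gives the smallest usable mesh size and the data cost of coarse meshes, both with sharp leading constants.
- **Joint data and resolution scaling.** Theorem 2 and Corollary 1 locate the resolution at which a power law begins and determine the risk exponent for all relative sizes of $n$ and $m$.
- **Adaptive meshes.** Theorem 3 gives a polynomial-time learner that recovers a power law far below that resolution by choosing where to measure.

The closest ideas come from *population recovery*, where a distribution on bit strings is learned from partly erased samples (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017). Wigderson and Yehudayoff (2012) recover a distribution on $M$ strings from marginals of order $\log_2M$, with error amplification $M^{O(\log M)}$. Our class is a continuum, and it is measured in $L^2$, where point evaluation is discontinuous. Replacing it by a finite net creates an error that this amplification overwhelms. Rounding the functions gives a finite population, but with the wrong exponent.

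Two other lines of work are related. Tachella et al. (2023) identify a set of finite box dimension in $\mathbb R^N$ from generic linear measurements, leaving sample complexity aside. Cai and Yuan (2011) compare shared and independent meshes for estimating a mean function.

Our main tool is an exact expansion that reduces any function near a finite set to its restrictions to small boxes. We apply it twice. The result expresses a localized window on the input class through tests that each read only $(1+o(1))k_\epsilon$ sensors.

**Organization.** Section 2 describes the problem and the architecture. Section 3 states the results and Section 4 sketches the proofs. The appendices contain complete proofs.

**Notation.** We write $\Omega=[0,1]^{d_1}$, $\|\cdot\|_2$ for the $L^2(\Omega)$ norm, and $\|\cdot\|_{\rho_y}$ for the $L^2(\rho_y)$ norm. Throughout, $L=\log(1/\epsilon)$ and $\log_+=\max\{\log,0\}$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $d,d_1,d_2,\alpha,\beta,\gamma,B,\sigma$ and may change between lines. The accuracy $\epsilon$ is always below a threshold depending on these parameters.

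## 2 Operator Learning Problem and Transformer Architecture

### 2.1 Problem setup

A *model* $\mathsf P=(\mathcal U,\rho,G)$ consists of a Borel set $\mathcal U\subset C(\Omega)$, a probability measure $\rho$ on $\mathcal U$, and an operator $G:\mathcal U\to C([0,1]^{d_2})$. All three are unknown. The query distribution $\rho_y$ on $[0,1]^{d_2}$ is fixed and known.

**Setting 1 (Data Generation).** For $i=1,\dots,n$, the following draws are made independently.

1. **Function sampling.** Draw $u_i\sim\rho$.
2. **Input discretization.** Draw a mesh $X_i$ of $m$ independent uniform points of $\Omega$. Observe $X_i$ and the values of $u_i$ on it.
3. **Output query sampling.** Draw $y_i\sim\rho_y$ and $\xi_i\sim N(0,\sigma^2)$. Observe $y_i$ and $v_i=G(u_i)(y_i)+\xi_i$.

At test time a predictor $T$ may read its input at any resolution. Its risk is $\mathcal L_{\mathsf P}(T)=\int\|T(u)-G(u)\|_{\rho_y}^2\,d\rho(u)$. Define
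$$\mathcal R(n,m)=\inf_{\widehat T}\sup_{\mathsf P}\mathbb E\,\mathcal L_{\mathsf P}(\widehat T),\qquad n^*(\epsilon,m)=\inf\{n\ge1:\mathcal R(n,m)\le\epsilon^2\}.$$
The first infimum is over all learners, and the supremum is over the admissible models of Section 3.1.

### 2.2 Transformer Architecture

We use the two-level softmax partition of unity of Yan et al. (2026); see also Shi and Liao (2026). Given anchor functions $\bar u_1,\dots,\bar u_M$, anchor points $\bar y_1,\dots,\bar y_{M'}$ and values $A_{il}$, it is
$$\sum_{i,l}A_{il}\;\operatorname{softmax}_i\!\Big(M_u\big(2\langle u,\bar u_i\rangle_{n_x}-\|\bar u_i\|_2^2\big)\Big)\;\operatorname{softmax}_l\!\big(-M_y|y-\bar y_l|^2\big).\tag{1}$$
Here $\langle\cdot,\cdot\rangle_{n_x}$ is a quadrature rule on a test grid of $n_x$ points.

**Fact 1 (Yan et al., 2026, Lemmas 3 and 6–9 and Appendix B.3).** For all large $n_x$ there is such a rule with error at most $Cn_x^{-\alpha/d_1}$ on pairs of functions of $C^\alpha$ norm at most $B$. Suppose the $\bar u_i$ and $A_{il}$ are bounded by $B$. For every $\epsilon>0$, a two-block softmax Transformer with at most $Cn_x^2(MM'+n_x)$ parameters computes (1) to within $\epsilon$, for all $y$ and all $\|u\|_\infty\le B$.

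Their realization uses only these uniform bounds. Their condition on the sequence length is met by repeating every anchor equally often.

## 3 Main Results

### 3.1 Assumptions

Fix $\alpha,d>0$, $\beta,\gamma\in(0,1]$ and $B\ge1$. A model is *admissible* if it satisfies the three assumptions of Yan et al., written here with a common constant.

**Assumption 1 (Operator Continuity).** For $u,u'\in\mathcal U$, we have $\|G(u)-G(u')\|_{\rho_y}\le B\|u-u'\|_2^\gamma$.

**Assumption 2 (Input Function Class).** Every $u\in\mathcal U$ has $\|u\|_{C^\alpha}\le B$. For every $t\in(0,1]$, the class $\mathcal U$ contains a $t$-cover of itself in $L^2$ with at most $Bt^{-d}$ elements.

**Assumption 3 (Output Function Class).** Every $u\in\mathcal U$ has $\|G(u)\|_{C^\beta}\le B$.

No manifold structure or density is assumed. Set
$$\theta=\frac{2d_1}{\gamma(2\alpha+d_1)},\qquad m_\epsilon=\epsilon^{-\theta},\qquad k_\epsilon=\frac d\gamma\log_2\frac1\epsilon,\qquad s_*=\frac d\gamma+\frac{d_2}\beta.$$

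### 3.2 Coarse meshes and resolution scaling law

**Theorem 1 (Resolution Scaling Law).** In Setting 1, under Assumptions 1–3:

(a) If $m\le k_\epsilon-C\log L$, then $n^*(\epsilon,m)=\infty$.

(b) If $m\ge k_\epsilon+CL^{5/6}$, then
$$\log n^*(\epsilon,m)=\big(k_\epsilon+O(L^{5/6})\big)\log_+\frac{m_\epsilon}{m}+O(L^{3/2}).\tag{2}$$
The upper bound is attained by a learner that returns a two-block softmax Transformer with at most $\epsilon^{-C}$ parameters.

(c) The lower bounds in (a) and (b) hold for any meshes chosen in advance without knowledge of the model, even if each $G(u_i)$ is observed completely and without noise. If all functions share one such mesh, no sample size suffices when $m\le c\,m_\epsilon$.

The proof is in Appendix A. We note three consequences.

- **Varying the mesh saves exponentially many sensors.** Take $d_1=\alpha=\gamma=1$. The grid of Yan et al. has about $\epsilon^{-3}$ points, and every shared grid needs at least $c\epsilon^{-2/3}$. Independent meshes need $(1+o(1))\,d\log_2(1/\epsilon)$ points. This last threshold does not involve the smoothness or the spatial dimension.
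- **The exchange rate is the covering number.** When $\log(m_\epsilon/m)\gg\sqrt L$, equation (2) reads $n^*=(m_\epsilon/m)^{(1+o(1))k_\epsilon}$. To leading order, each halving of the mesh multiplies the required data by $2^{k_\epsilon}=\epsilon^{-d/\gamma}$. This is the order of the number of input anchors used by Yan et al.
- **Finite intrinsic dimension does not by itself give a power law.** If $m\le m_\epsilon^{1-\delta}$ for a fixed $\delta>0$, every method needs at least $\exp(c\,\delta L^2)$ functions.

### 3.3 Generalization theory and joint scaling law

The next theorem shows that the last obstruction ends at $m_\epsilon$.

**Theorem 2 (Onset of the Power Law).** If $m\ge m_\epsilon L^C$, then $n^*(\epsilon,m)\le\epsilon^{-(2+s_*)}L^C$. If $\sigma>0$ and $\rho_y$ is uniform, then $n^*(\epsilon,m)\ge\epsilon^{-(2+s_*)}L^{-C}$ for every $m$.

The exponent has the classical nonparametric form (Stone, 1982). What matters here is the resolution at which it is reached. Combining the two theorems gives the full law.

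**Corollary 1 (Joint Scaling Law).** Let $\sigma>0$, let $\rho_y$ be uniform, and put $\mu=d/(\gamma\log2)$. As $\min\{n,m\}\to\infty$,
$$\frac12\log\frac1{\mathcal R(n,m)}=(1+o(1))\min\left\{\frac m\mu,\ \frac{\log m+\sqrt{\log^2m+(4\theta/\mu)\log n}}{2\theta},\ \frac{\log n}{2+s_*}\right\}.\tag{3}$$

Both proofs are in Appendix B.

- **Three regimes.** The first term is a risk floor of $2^{-(2\gamma/d+o(1))m}$. In the second, more data reduces the risk only like $\exp(-c\sqrt{\log n})$ once $\log n\gg\log^2m$. The third is the power law.
- **Allocation of a measurement budget.** The least total number $nm$ of sensor readings that achieves error $\epsilon$ is $\epsilon^{-(2+s_*+\theta)+o(1)}$. It is attained at $m=m_\epsilon^{1+o(1)}$.

### 3.4 Adaptive meshes

The superpolynomial cost in Theorem 1 comes from placing sensors blindly.

**Theorem 3 (Power Law with Adaptive Meshes).** Suppose the learner may choose $X_i$ after seeing the first $i-1$ samples. Fix $\delta\in(0,1)$, and let $\epsilon$ be small enough in terms of $\delta$. There is a randomized learner with expected risk at most $\epsilon^2$ on every admissible model that uses at most $\epsilon^{-\delta}$ sensors per function. Its sample size and number of arithmetic operations are at most $\epsilon^{-C/\delta}$.

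The proof is in Appendix C.

## 4 Proof Sketch

### 4.1 Proof sketch of Theorem 1

**Step 1: Windows on a virtual fine mesh.** We regard the training mesh as a random subset of $K\approx m_\epsilon$ random points. Dividing the $j$-th reading by $\sqrt j$ makes the maximum norm of the readings track the $L^2$ norm, apart from a few outliers. Two models that predict differently must then disagree on a window that is a product over all $K$ sensors.

**Step 2: Reduction to few sensors.** Our expansion, used with a large branching parameter, reduces the window to products over $e^{O(\sqrt L)}$ sensors. On so few sensors the outliers are cheap to enumerate, so the relevant covering number is essentially the $L^2$ one. A second expansion, with branching parameter two, leaves $(1+o(1))k_\epsilon$ sensors per term. Errors are amplified by only $e^{O(L^{3/2})}$.

**Step 3: Selection.** Some set of $k\approx k_\epsilon$ sensors therefore separates the two models. A training mesh contains it with probability about $(m/K)^k$. Pairwise comparisons on those meshes select a model, which Fact 1 turns into a Transformer.

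**Step 4: Lower bound.** The input consists of about $k_\epsilon$ bumps, each of volume about $1/m_\epsilon$ and each switched on or off. The output is their parity, as in the standard obstruction for low-order marginals. Only a mesh that meets every bump is informative.

### 4.2 Proof sketch of Theorems 2 and 3

Theorem 2 uses local averaging in the weighted maximum norm of Step 1. For Theorem 3 we round the inputs to bit strings and explore subcubes recursively. Each call either learns its subcube or certifies that the subcube contains many strings. The covering bound limits the recursion to depth $O(1/\delta)$.

## 5 Conclusion

For inputs of finite covering dimension, data can replace resolution down to a logarithmic number of sensors, at the rate (2). With meshes fixed in advance, power-law scaling starts at the resolution $m_\epsilon$. With adaptive meshes it holds at every polynomial resolution.

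**Limitation.** The results are asymptotic and worst-case, and input readings are exact, as in Yan et al. The learner in Theorem 1 searches a very large family, and we make no claim about gradient training. We do not claim that the exponent $C/\delta$ in Theorem 3 is optimal.

# Appendix

## A Proof of Theorem 1: Resolution Scaling

Sections A.1–A.3 state the supporting lemmas, which are proved in Appendix D. Sections A.4 and A.5 prove the theorem. We use the scales
$$\kappa=\frac\alpha{d_1}+\frac12,\quad \bar r=\frac{\epsilon^{1/\gamma}}L,\quad r=\frac{\bar r}{L^{\kappa+1}},\quad K=\lceil r^{-1/\kappa}\rceil,\quad r'=\frac r{2\log(2K)},$$
$$R=\lceil e^{\sqrt L}\rceil,\quad \lambda=e^{-L^{2/3}},\quad \Delta=\frac{\lambda r'}{10R},\quad \eta=\lambda\Delta e^{-L^{5/6}}.$$
Since $\theta=1/(\gamma\kappa)$,
$$\log K=\log m_\epsilon+O(\log L),\qquad d\log_2(1/\eta)=k_\epsilon+O(L^{5/6}).\tag{4}$$

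### A.1 Geometry of a Random Fine Mesh

**Lemma 1 (Interpolation).** If $\|w\|_{C^\alpha}\le2B$, then $\|w\|_\infty\le C\|w\|_2^{1-1/(2\kappa)}$. Hence, for $t\le1/2$, every admissible $\mathcal U$ contains a sup-norm $t$-cover of itself with at most $t^{-C}$ elements.

Let $Z=(z_1,\dots,z_K)$ be independent uniform points of $\Omega$. Define $\mathbf s(w)\in\mathbb R^K$ by $s_j(w)=w(z_j)/\sqrt j$. This weighting is in the spirit of precision sampling (Andoni et al., 2011).

**Lemma 2 (Weighted Sampling).** Let $\|w\|_{C^\alpha}\le2B$.

(i) If $\|w\|_2\ge\bar r/2$, then $\Pr(\|\mathbf s(w)\|_\infty\le3r)\le\exp(-cL^{1+1/\kappa})$.

(ii) For $t>0$ and integers $q\ge1$, we have $\Pr(\#\{j:|s_j(w)|>t\}\ge q)\le(\|w\|_2/t)^{2q}$.

Fix admissible models $\mathsf P=(\mathcal U,\rho,G)$ and $\mathsf P'=(\mathcal U',\rho',G')$, and put $\mathcal A=\mathcal U\cup\mathcal U'$. Let $\mathcal N_2,\mathcal N_\infty\subset\mathcal A$ be $\eta$-covers of $\mathcal A$ in $L^2$ and in sup norm, with $|\mathcal N_2|\le2B\eta^{-d}$ and $|\mathcal N_\infty|\le e^{CL}$.

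**Lemma 3 (Good Meshes).** With probability at least $1/2$, the mesh $Z$ is *good*, meaning that:

(M1) If $u,u'\in\mathcal A$ and $\|\mathbf s(u-u')\|_\infty\le r$, then $\|u-u'\|_2\le\bar r$.

(M2) For each $u\in\mathcal A$ there is $u^\circ\in\mathcal N_2$ with $|s_j(u-u^\circ)|\le\lambda\Delta$ for all but at most $CL^{1/6}$ indices $j$.

### A.2 Reduction to Tests on Few Sensors

In the next lemma $K$, $R$ and $\Delta$ are arbitrary. A *$\Delta$-ramp* on $\mathbb R^K$ is a function of one coordinate that is monotone, $[0,1]$-valued and $\Delta^{-1}$-Lipschitz. For a closed axis-parallel box $Q$, let $\Pi_Q$ be the coordinatewise projection onto $Q$.

**Lemma 4 (Halving Expansion).** Let $\mathcal E\subset\mathbb R^K$ have $N\ge1$ points, let $\Delta>0$, and let $R\ge2$ be an integer. Put $p=2+\log(5K)/\log R$. There are at most $N^p$ triples $(\varsigma_i,\Phi_i,Q_i)$ such that
$$F(\mathbf s)=\sum_i\varsigma_i\,\Phi_i(\mathbf s)\,F(\Pi_{Q_i}\mathbf s)\tag{5}$$
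for every $F:\mathbb R^K\to\mathbb R$ and every $\mathbf s$ within $\ell_\infty$ distance $\Delta$ of $\mathcal E$. Here $\varsigma_i=\pm1$, each $\Phi_i$ is a product of at most $\log N/\log\frac R{R-1}$ $\Delta$-ramps, and each box $Q_i$ has sides at most $5R\Delta$.

The proof combines the halving idea of online learning (Littlestone, 1988) with the search for a sparsely occupied slab used by Indyk (2001).

We return to the scales fixed above. A *test of order $k$* on a mesh $X$ is a product $\chi(u)=\prod_i\chi_i(u(x_i))$ of at most $k$ factors. The points $x_i\in X$ may repeat, and each $\chi_i:\mathbb R\to[-1,1]$ is $(\lambda\Delta)^{-1}$-Lipschitz. The *weight* of a linear combination of tests is the sum of the absolute values of its coefficients.

Let $h(s)=\min\{1,e^{(|s|-r)/r'}\}$. For $\bar u\in\mathcal A$, define the window
$$F_{\bar u}(\mathbf s)=\prod_{j=1}^K\big(1-h(s_j-s_j(\bar u))\big),$$
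and write $F_{\bar u}(u)$ for $F_{\bar u}(\mathbf s(u))$.

**Lemma 5 (Low-order Representation).** There is an integer $k=k_\epsilon+O(L^{5/6})$, independent of the models, with the following property. For every good $Z$ and every $\bar u\in\mathcal A$, some combination of tests of order $k$ on $Z$, of weight at most $e^{CL^{3/2}}$, differs from $F_{\bar u}$ by at most $e^{-L^{3/2}}$ on $\mathcal A$.

### A.3 Separation of Models and Transformer Realization

For a bounded measurable functional $\chi$, define
$$\Gamma_{\mathsf P}(\chi)=\int\chi(u)\,(1,G(u))\,d\rho(u)\in\mathbb R\oplus L^2(\rho_y),$$
where the direct sum has its Hilbert norm. Define also the discrepancy
$$D(\mathsf P,\mathsf P')^2=\int\inf_{u'\in\mathcal U'}\big(\|u-u'\|_2^\gamma+\|G(u)-G'(u')\|_{\rho_y}\big)^2\,d\rho(u).$$
Given $\tau>0$, a mesh *separates* $\mathsf P$ and $\mathsf P'$ if some test $\chi$ of order $k$ on it has $\|\Gamma_{\mathsf P}(\chi)-\Gamma_{\mathsf P'}(\chi)\|^2>\tau$.

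**Lemma 6 (Separation).** Let $\tau=e^{-CL^{3/2}}$ with $C\ge1$ large enough. If $D(\mathsf P,\mathsf P')>\epsilon$ and $m\ge k$, then $m$ independent uniform points separate $\mathsf P$ and $\mathsf P'$ with probability at least
$$p_m=\tfrac12\min\{1,\,m/(eK)\}^k.$$

**Lemma 7 (A Finite Family of Models).** For $\zeta\le1/2$ there is a family $\mathcal P$ of admissible models with $\log|\mathcal P|\le\zeta^{-C}$ and the following property. For every admissible $\mathsf P$ there are $\mathsf P_0=(\mathcal U_0,\rho_0,G_0)\in\mathcal P$ and a coupling of $u\sim\rho$ and $u_0\sim\rho_0$ with
$$\mathbb E\big[\|u-u_0\|_\infty+\|G(u)-G_0(u_0)\|_{\rho_y}\big]\le\zeta.$$

**Lemma 8 (Transformer of a Model).** For every admissible $\mathsf P'$ there is a two-block softmax Transformer $T_{\mathsf P'}$ with at most $\epsilon^{-C}$ parameters such that
$$\|T_{\mathsf P'}(u)-G'(u')\|_{\rho_y}\le C\big(\|u-u'\|_2^\gamma+\epsilon\big)$$
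whenever $\|u\|_{C^\alpha}\le B$ and $u'\in\mathcal U'$. In particular, $\mathcal L_{\mathsf P}(T_{\mathsf P'})\le C(D(\mathsf P,\mathsf P')^2+\epsilon^2)$ for every admissible $\mathsf P$.

### A.4 Proof of the Upper Bound

**The learner.** We run a tournament in the manner of Devroye and Lugosi (2001). Take $\mathcal P$ from Lemma 7 with $\zeta=\tau^2$. Two members $\mathsf P_1,\mathsf P_2$ play one match if $D(\mathsf P_1,\mathsf P_2)>\epsilon$ or $D(\mathsf P_2,\mathsf P_1)>\epsilon$.

For each mesh $X$ that separates them, choose a separating test $\chi_X$. This choice can be made measurable. Indeed, fixed factors attached to fixed mesh indices separate on an open subset of $\Omega^m$, and countably many of these subsets cover their union.

Write $(a_X,\psi_X)=\Gamma_{\mathsf P_1}(\chi_X)-\Gamma_{\mathsf P_2}(\chi_X)$, so that $|a_X|\le2$ and $|\psi_X|\le2B$. For each sample with a separating mesh, compute
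$$Y_i=\chi_{X_i}(u_i)\big(a_{X_i}+v_i\psi_{X_i}(y_i)\big).$$
Under any admissible $\mathsf P$, and given $X_i=X$, this variable has mean $\langle\Gamma_{\mathsf P}(\chi_X),(a_X,\psi_X)\rangle$ and is sub-Gaussian with variance proxy at most $C$. Its mean under $\mathsf P_1$ exceeds its mean under $\mathsf P_2$ by more than $\tau$.

The model $\mathsf P_1$ wins if $\sum_iY_i$ exceeds the sum of the midpoints of these two means. Otherwise $\mathsf P_2$ wins. Let $\widehat{\mathsf P}$ be the first undefeated member of $\mathcal P$, or a fixed member if there is none. The learner returns $T_{\widehat{\mathsf P}}$.

**Error bound.** Let $\mathsf P$ be the true model and $\mathsf P_0$ its approximation from Lemma 7. Tests are $k(\lambda\Delta)^{-1}$-Lipschitz in sup norm. On every mesh, the conditional means under $\mathsf P$ and $\mathsf P_0$ therefore differ by at most $Ck(\lambda\Delta)^{-1}\tau^2\le\tau/4$.

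Consider a match involving $\mathsf P_0$, and let $N$ be the number of separating training meshes. By Lemma 6, $N$ is binomial with success probability at least $p_m$. Hence $\mathsf P_0$ loses with probability at most
$$\mathbb E\,e^{-c\tau^2N}\le e^{-c\,np_m\tau^2}.$$
If $n\ge\tau^{-C}/p_m$, a union bound over $\mathcal P$ shows that $\mathsf P_0$ is undefeated with probability at least $1-\epsilon^2$. On this event $\mathsf P_0$ and $\widehat{\mathsf P}$ have not played each other, so $D(\mathsf P_0,\widehat{\mathsf P})\le\epsilon$.

The integrand defining $D^2$ changes by at most $C(\|u-u_0\|_2^\gamma+\|G(u)-G_0(u_0)\|_{\rho_y})$ under the coupling. Thus $D(\mathsf P,\widehat{\mathsf P})^2\le\epsilon^2+C\zeta^\gamma\le2\epsilon^2$. Since $D\le C$ always, Lemma 8 gives expected risk at most $C\epsilon^2$.

The sample size used satisfies $\log n\le k\log_+(eK/m)+CL^{3/2}$. Replacing $\epsilon$ by $c\epsilon$ and using (4) gives the upper bound in (2). ∎

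### A.5 Proof of the Lower Bounds

Divide $\Omega$ into $K_0=J^{d_1}$ congruent cells. In the cell with index $l\in\{0,\dots,J-1\}^{d_1}$ place the bump $b_l(x)=J^{-\alpha}\varphi(Jx-l)$. Here $\varphi\ne0$ is a fixed smooth function supported in $(0,1)^{d_1}$, scaled so that every sum of distinct bumps has $C^\alpha$ norm at most one. Each bump has $L^2$ norm $\varrho=\|\varphi\|_2K_0^{-\kappa}$.

Take the largest $J$ with $\varrho^\gamma\ge4\epsilon$, and the largest integer $k_0$ with $2^{k_0}\le(\varrho\sqrt{k_0})^{-d}$. Then
$$K_0\asymp m_\epsilon,\qquad k_0=k_\epsilon+O(\log L).$$
For a set $I$ of $k_0$ cells, let
$$\mathcal U_I=\Big\{u_\omega=\sum_{l\in I}\omega_lb_l:\ \omega\in\{0,1\}^I\Big\},\qquad G_\pm(u_\omega)\equiv\pm2\epsilon\,(-1)^{\sum_l\omega_l},$$
and let $\rho$ be uniform on $\mathcal U_I$.

These models are admissible. At radii $t\ge\varrho\sqrt{k_0}$ the zero function covers $\mathcal U_I$, and at smaller radii $|\mathcal U_I|\le t^{-d}$. Distinct inputs are at distance at least $\varrho$, and outputs differ by at most $4\epsilon\le\varrho^\gamma$.

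Choose $I$ and the sign uniformly at random, independently of the meshes, and reveal $I$ to the learner. If $X_i$ misses the interior of some cell of $I$, the parity of $u_i$ is uniform and independent of its readings. That sample then has the same law under both signs, even with the whole output observed. If this happens for all $i$, the conditional Bayes risk is at least $4\epsilon^2$.

For $m\le K_0$, a given mesh meets the interiors of all cells of $I$ with probability at most $\binom m{k_0}/\binom{K_0}{k_0}\le(m/K_0)^{k_0}$. This probability is zero if $m<k_0$, which proves (a). In general the Bayes risk is at least $4\epsilon^2\big(1-n(m/K_0)^{k_0}\big)$, so
$$n^*(\epsilon,m)\ge\tfrac34(K_0/m)^{k_0}.$$
This gives the lower bound in (2) for every $m\le K_0$. For $m>K_0$ that bound is trivial.

The argument did not use the law of the meshes. For a shared mesh the factor $n$ is absent, so the risk is at least $2\epsilon^2$ whenever $m\le K_0/2$. This proves (c). ∎

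## B Proof of Theorem 2 and Corollary 1: Joint Scaling

### B.1 Proof of Theorem 2

**Upper bound.** Let $m\ge K$ and $n=\lceil r^{-d}\epsilon^{-2-d_2/\beta}\rceil$. Let $\mathbf s^{(i)}$ be the weighted sampling map built from the first $K$ points of $X_i$. Given $(u,y)$, accept sample $i$ if
$$\|\mathbf s^{(i)}(u-u_i)\|_\infty\le r\qquad\text{and}\qquad|y-y_i|\le\epsilon^{1/\beta}.$$
Predict the mean of the accepted $v_i$, or zero if there are none. The two conditions are independent; call their probabilities $p(u)$ and $p'(y)$.

The noise and the event of no acceptance contribute at most $C/(np(u)p'(y))$ to the expected squared error. By Lemma 2(ii), $p(u)$ is at least $3/4$ of the $\rho$-mass of the $L^2$ ball of radius $r/2$ about $u$. Partitioning $\mathcal U$ by an $r/4$-cover gives $\int p^{-1}d\rho\le Cr^{-d}$. Likewise $\int(p')^{-1}d\rho_y\le C\epsilon^{-d_2/\beta}$. This contribution thus integrates to at most $C\epsilon^2$.

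Given the accepted indices, the accepted inputs have a common law $\rho^u$ that does not depend on $y$. By Jensen's inequality and Assumption 3, the remaining squared error, integrated over $y$, is at most
$$C\epsilon^2+2\min\{1,np(u)\}\int\|G(u')-G(u)\|_{\rho_y}^2\,d\rho^u(u').$$
By Lemma 2(i), $\rho^u$ gives mass at most $e^{-cL^{1+1/\kappa}}/p(u)$ to inputs farther than $\bar r$ from $u$. The display is therefore at most $C(\epsilon^2+\bar r^{2\gamma}+ne^{-cL^{1+1/\kappa}})\le C\epsilon^2$. Rescaling $\epsilon$ finishes the proof.

**Lower bound.** Fix $\mathcal U_I$ and $\rho$ as in Section A.5. Take $\asymp\epsilon^{-d_2/\beta}$ disjoint translates $\psi_l$ of a bump on $[0,1]^{d_2}$ of height at most $2\epsilon$. Choose them so that $\sum_l\|\psi_l\|_{\rho_y}^2\asymp\epsilon^2$ and all signed sums have $C^\beta$ norm at most one. Then $G(u_\omega)=\sum_l\varsigma_{\omega l}\psi_l$ is admissible for all signs $\varsigma_{\omega l}$.

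Even with fully observed inputs, changing one sign changes the law of the data by Kullback–Leibler divergence at most $Cn2^{-k_0}\epsilon^{2+d_2/\beta}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that if these divergences are at most one, every estimator misses a constant fraction of the signs in expectation, for some choice of signs. Hence the risk is at least $c\epsilon^2$ when $n\le c\,2^{k_0}\epsilon^{-2-d_2/\beta}$. Use $2^{k_0}\ge\epsilon^{-d/\gamma}L^{-C}$ and rescale $\epsilon$. ∎

### B.2 Proof of Corollary 1

Call the three terms in (3) $\ell_1,\ell_2,\ell_3$, and let $\ell$ be their minimum. Then $\ell\to\infty$. Note that $k_\epsilon=\mu L$ and $\mu\ell_2(\theta\ell_2-\log m)=\log n$. Fix $\delta\in(0,1)$.

First take $L=(1+\delta)\ell$. We claim that $n<n^*(\epsilon,m)$ eventually. If $\ell=\ell_1$ this follows from Theorem 1(a), and if $\ell=\ell_3$ from Theorem 2. If $\ell=\ell_2$, then
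$$\mu L(\theta L-\log m)\ge\log n+\mu\theta\delta\ell^2.$$
The lower bound of Section A.5 applies, since its error terms are $o(\ell^2)$.

Now take $L=(1-\delta)\ell$. We claim that $n\ge n^*(\epsilon,m)$ eventually. If $\log m\ge\theta(1-\delta/2)\ell$, this follows from Theorem 2 and $\ell\le\ell_3$. Otherwise $\ell\le\ell_2$ gives
$$\log n\ge\mu\ell(\theta\ell-\log m)\ge k_\epsilon\log_+(m_\epsilon/m)+\mu\theta\delta^2\ell^2/2.$$
Since $\ell\le\ell_1$ gives $m\ge k_\epsilon/(1-\delta)$, Theorem 1(b) applies.

Finally, $\mathcal R(n,m)$ is nonincreasing in $n$. Letting $\delta\to0$ proves (3). ∎

## C Proof of Theorem 3: Adaptive Meshes

**Step 1: Rounding.** Let $t=\epsilon^{1/\gamma}$. Choose a grid of $K_1\le\epsilon^{-C}$ points $x_j$ so fine that two inputs within $t$ on the grid are within $2t$ everywhere. Draw independent uniform offsets $\omega_j\in[0,t)$. Encode $u$ by the bits $\mathbf 1\{u(x_j)>\omega_j+it\}$, for integers $|i|\le B/t+2$.

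This gives a string $b(u)\in\{0,1\}^H$ with $H\le\epsilon^{-C}$. Each bit needs one sensor, and inputs with equal strings are within $2t$ in sup norm.

A sup-norm ball of radius $t/K_1$ produces at most $(1+2/K_1)^{K_1}\le e^2$ strings in expectation. By Lemma 1 and Markov's inequality, $|b(\mathcal U)|\le M:=\epsilon^{-C}$ with probability at least $1-\epsilon^2$. Fix offsets for which this holds.

**Step 2: Probes.** Divide $[0,1]^{d_2}$ into cells of side about $\epsilon^{1/\beta}$, and let $I(y)$ be the cell containing $y$. Let $\bar G(u)$ be the cellwise $\rho_y$-average of $G(u)$. Define a vector measure on strings by
$$\nu(S)=\int\mathbf 1\{b(u)\in S\}\,(1,\bar G(u))\,d\rho(u).$$
To *probe* a subcube $S$, take $n_0$ fresh samples, place sensors at the fixed bits of $S$, and average
$$\mathbf 1\{b(u_i)\in S\}\,\big(1,\ v_i\mathbf 1_{I(y_i)}/\rho_y(I(y_i))\big).$$
This estimates $\nu(S)$ with mean squared error at most $C\epsilon^{-d_2/\beta}/n_0$. Suppose for now that all probes have error at most $\tau_0$.

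**Step 3: Recursion.** The recursion is modelled on that of Ehrenfeucht and Haussler (1989). Let $R_0=\lceil\epsilon^{-\delta/2}\rceil$. The procedure $\mathrm{Learn}_j(S)$ either returns an estimate of $\nu$ on the strings of $S$, or returns *large*. The answer *large* certifies that $|S\cap b(\mathcal U)|\ge R_0^j$.

$\mathrm{Learn}_0(S)$ probes $S$. It returns *large* if some sample falls in $S$, and the zero measure otherwise.

$\mathrm{Learn}_{j+1}(S)$ starts from the partition $\{S\}$ and proceeds as follows.

1. For a part $S'$ and each of its free bits, run $\mathrm{Learn}_j$ on both halves of $S'$.
2. If both halves are large for some bit, replace $S'$ by these halves and process them in the same way.
3. If the partition reaches $R_0$ parts, return *large*. This is correct because the parts are disjoint and each is large at level $j$.
4. Otherwise, in each final part $S'$, every free bit has a half with an estimate. Choose one such half per bit. These halves cover all of $S'$ except one string.
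5. Estimate each covered string from the first chosen half containing it. Estimate the remaining string by a probe of $S'$ minus the sum of the other estimates.

Let $e_j$ bound the error of an estimate returned at level $j$, summed over strings. We may take
$$e_0=2B\tau_0,\qquad e_{j+1}=R_0(2He_j+\tau_0).$$
A call processes at most $2R_0$ parts, and each level fixes at most $R_0$ further bits.

Run $\mathrm{Learn}_{j_0}(\{0,1\}^H)$ with $j_0=\lfloor\log M/\log R_0\rfloor+1\le C/\delta$. It cannot return *large*. Each probe uses at most $R_0j_0\le\epsilon^{-\delta}$ sensors. Put $W=(6R_0H)^{j_0}\le\epsilon^{-C/\delta}$. The number of probes and the support size of the estimate are at most $W$, and $e_{j_0}\le2BW\tau_0$.

Choose $\tau_0=\epsilon^3/(2BWM)$. By Chebyshev's inequality, $n_0=\lceil\epsilon^{-C/\delta}\rceil$ makes all probes accurate with probability at least $1-\epsilon^2$.

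**Step 4: Prediction.** Given $u$, divide the second component of the estimate at $b(u)$ by the first, and clip to $[-B,B]$. Predict zero if the first component is not positive.

Strings of mass below $\epsilon^2/M$ have total mass at most $\epsilon^2$. For every other string the estimation error is at most $\epsilon^3/M$. The ratio is then within $C\epsilon$ of the conditional mean of $\bar G$ given that string. By Assumptions 1 and 3, this mean is within $C\epsilon$ of $G(u)$. The expected risk is at most $C\epsilon^2$, and rescaling $\epsilon$ finishes the proof. ∎

## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 1

Let $x$ lie in a cube $Q\subset\Omega$ of side $a\le1$, and let $P$ be the Taylor polynomial of $w$ at $x$. Then $\|w-P\|_{L^\infty(Q)}\le Ca^\alpha$. Equivalence of norms on polynomials gives $|P(x)|\le Ca^{-d_1/2}\|P\|_{L^2(Q)}$. Hence
$$|w(x)|\le C\big(a^{-d_1/2}\|w\|_2+a^\alpha\big).$$
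For $w\ne0$, take $a^{\alpha+d_1/2}=\|w\|_2/(2B)$. The covering claim follows from Assumption 2. ∎

### D.2 Proof of Lemma 2

Every random variable $Y\ge0$ satisfies
$$\mathbb E\min\{Y,K\}-1\le\sum_{j=1}^K\Pr(Y>j)\le\mathbb EY.$$
For (ii), take $Y=w(z_1)^2/t^2$. The events $|s_j(w)|>t$ are independent, and their probabilities sum to at most $\|w\|_2^2/t^2$. A union bound over sets of $q$ indices gives the claim.

For (i), take $Y=w(z_1)^2/(9r^2)$. By Lemma 1 and $1/\kappa<2$,
$$\mathbb E\min\{Y,K\}\ge\min\Big\{\frac{\|w\|_2^2}{9r^2},\ K\frac{\|w\|_2^2}{\|w\|_\infty^2}\Big\}\ge c\,(\bar r/r)^{1/\kappa}=cL^{1+1/\kappa}.$$
By independence, the probability in (i) is at most $\exp(-\sum_j\Pr(Y>j))$. ∎

### D.3 Proof of Lemma 3

Apply Lemma 2(i) to every pair in $\mathcal N_\infty$ at $L^2$ distance at least $\bar r/2$. Apply Lemma 2(ii), with $t=\lambda\Delta/2$ and $q=\lceil CL^{1/6}\rceil$, to the difference between each element of $\mathcal N_\infty$ and a nearest element of $\mathcal N_2$. The total failure probability is at most
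$$|\mathcal N_\infty|^2e^{-cL^{1+1/\kappa}}+|\mathcal N_\infty|\big(2e^{-L^{5/6}}\big)^{2q}\le\tfrac12.$$
Passing from an element of $\mathcal A$ to $\mathcal N_\infty$ changes the function and its weighted samples by at most $\eta$. Since $\eta\le\min\{r,\bar r/4,\lambda\Delta/2\}$, both (M1) and (M2) follow. ∎

### D.4 Proof of Lemma 4

We use induction on $N$, assigning the empty sum to the empty set.

Say that a ramp $\phi$ *selects* a proper subset $\mathcal E'\subset\mathcal E$ if $\phi$ vanishes within distance $\Delta$ of $\mathcal E\setminus\mathcal E'$. In that case, for any function $F'$, the product $\phi F'$ equals $\phi$ times the expansion of $F'$ for $\mathcal E'$, on the whole $\Delta$-neighbourhood of $\mathcal E$.

Let $a_j\le b_j$ be the $\lceil N/R\rceil$-th smallest and the $\lceil N/R\rceil$-th largest $j$-th coordinate in $\mathcal E$, counted with multiplicity.

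**Case 1: $b_j-a_j>3R\Delta$ for some $j$.** The interval $[a_j,b_j]$ contains $R$ disjoint open intervals of length $3\Delta$. One of them, $(t,t+3\Delta)$, contains the $j$-th coordinate of at most $N/R$ points.

Let $\phi$ be the ramp equal to $0$ for $s_j\le t+\Delta$ and to $1$ for $s_j\ge t+2\Delta$. Then $\phi$ selects $\{\mathbf e\in\mathcal E:e_j>t\}$, and $1-\phi$ selects $\{\mathbf e\in\mathcal E:e_j<t+3\Delta\}$. The sizes of these sets satisfy
$$N_1,N_2\le(1-1/R)N,\qquad N_1+N_2\le(1+1/R)N.$$
Expand both terms of $F=\phi F+(1-\phi)F$. Since $p\ge2$, the number of terms is at most
$$N_1^p+N_2^p\le(1-1/R)^{p-1}(1+1/R)N^p\le N^p.$$

**Case 2: $b_j-a_j\le3R\Delta$ for all $j$.** Let $I_j=[a_j-2\Delta,b_j+2\Delta]$, which has length at most $5R\Delta$. Let $\Pi_j$ project the first $j$ coordinates onto $I_1,\dots,I_j$, with $\Pi_0$ the identity.

Let the ramp $\phi_j^+$ rise from $0$ at $b_j+\Delta$ to $1$ at $b_j+2\Delta$. Let $\phi_j^-$ fall from $1$ at $a_j-2\Delta$ to $0$ at $a_j-\Delta$. Then
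$$F=F\circ\Pi_K+\sum_{j=1}^K(\phi_j^++\phi_j^-)\big(F\circ\Pi_{j-1}-F\circ\Pi_j\big).$$
Indeed, the $j$-th difference vanishes when $s_j\in I_j$, and $\phi_j^++\phi_j^-=1$ otherwise. The sum therefore telescopes.

The first term has the form required in (5). The ramps $\phi_j^+$ and $\phi_j^-$ select $\{e_j>b_j\}$ and $\{e_j<a_j\}$, each of size less than $N/R$. Expand the $4K$ remaining products by induction. The resulting terms have the required form, because $\Pi_j\circ\Pi_Q$ is the projection onto the box $\Pi_j(Q)$, whose sides are no longer than those of $Q$.

If $N\le R$, all selected sets are empty and there is one term. This includes the base case $N=1$. Otherwise the number of terms is at most
$$1+4K(N/R)^p\le5KR^{-p}N^p\le N^p.$$

In both cases, each added ramp multiplies the size of the set by at most $1-1/R$. This gives the bound on the number of ramps. ∎

### D.5 Proof of Lemma 5

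**Step 1: First expansion.** Apply Lemma 4 to $\mathcal E=\mathbf s(\mathcal N_\infty)$, with the values of $K,R,\Delta$ from Appendix A. Here $\log N\le CL$ and $p\le C\sqrt L$. On $\mathcal A$, the window $F_{\bar u}$ is thus a signed sum of at most $e^{CL^{3/2}}$ terms
$$\Phi(\mathbf s(u))\,F_{\bar u}(\Pi_Q\mathbf s(u)).\tag{6}$$
Each $\Phi$ has at most $R\log N\le e^{2\sqrt L}$ ramps, and each $Q$ has sides at most $\lambda r'/2$. We approximate the two factors separately, using a truncation degree $q$ chosen in Step 4.

**Step 2: The window on a small box.** Fix $\mathbf s^0\in Q$ and put $h_j=h(s_j^0-s_j(\bar u))\in(0,1]$. The function $\log h$ is $(1/r')$-Lipschitz. So the $j$-th factor of $F_{\bar u}(\Pi_Q\mathbf s(u))$ equals
$$1-h_j+\lambda h_j\chi_j(u(z_j)),$$
where $|\chi_j|\le(e^{\lambda/2}-1)/\lambda\le1$ and $\operatorname{Lip}\chi_j\le2/(\lambda r')\le(\lambda\Delta)^{-1}$. Multiplying out gives
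$$F_{\bar u}(\Pi_Q\mathbf s(u))=\sum_{S\subset\{1,\dots,K\}}\lambda^{|S|}\Big(\prod_{j\in S}h_j\prod_{j\notin S}(1-h_j)\Big)\prod_{j\in S}\chi_j(u(z_j)).$$
The numbers in parentheses are nonnegative and sum to one. Keeping the sets with $|S|\le q$ gives a combination of order $q$, with weight at most one and error at most $\lambda^q$.

**Step 3: The product of ramps.** An empty product is already a test. Otherwise write $\Phi=\phi_1\cdots\phi_t$ with $1\le t\le e^{2\sqrt L}$, and let
$$\boldsymbol\phi(u)=\big(\phi_i(\mathbf s(u))\big)_{i\le t}\in[0,1]^t.$$

We first cover $\boldsymbol\phi(\mathcal A)$ at radius $\lambda$ in $\ell_\infty$. Given $u$, take $u^\circ$ from (M2). Entries of $\boldsymbol\phi(u)$ attached to nonexceptional sensors are within $\lambda$ of the corresponding entries of $\boldsymbol\phi(u^\circ)$.

As the reading at one sensor varies, the entries attached to it trace a curve of length at most $t$, because ramps are monotone. This curve is covered by $1+t/\lambda$ balls of radius $\lambda$. At most $t$ sensors occur in $\Phi$. Specifying $u^\circ$, the exceptional sensors among these, and one ball for each gives a cover of size
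$$N'\le|\mathcal N_2|\,(3t^2/\lambda)^{CL^{1/6}}.$$
By (4), $\log_2N'\le k_\epsilon+CL^{5/6}$.

Now apply Lemma 4 to this cover in $\mathbb R^t$, with $(R,\Delta)$ replaced by $(2,\lambda)$. Use the function $F(\mathbf v)=\prod_i\operatorname{clip}_{[0,1]}(v_i)$, so that $F(\boldsymbol\phi(u))=\Phi(\mathbf s(u))$. We obtain at most $(N')^{2+\log_2(5t)}\le e^{CL^{3/2}}$ signed terms
$$\Phi'(\boldsymbol\phi(u))\,F(\Pi_{Q'}\boldsymbol\phi(u)).$$
Each factor of $\Phi'$ is a $\lambda$-ramp of a $\Delta$-ramp. Hence $\Phi'(\boldsymbol\phi(u))$ is a test of order at most $\log_2N'$.

The sides of $Q'$ are at most $10\lambda$. Therefore
$$F(\Pi_{Q'}\boldsymbol\phi(u))=\prod_{i\le t}\big(a_i+10\lambda\chi_i(u)\big),$$
with constants $a_i\in[0,1]$ and tests $\chi_i$ of order one. The part of degree $l$ in the $\chi_i$ has weight at most $(10t\lambda)^l\le\lambda^{l/2}$. Truncating at degree $q$ leaves weight at most two and error at most $\lambda^{q/2}$.

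**Step 4: Assembly.** Multiply the approximations from Steps 2 and 3 and sum over the terms (6). The result has order at most $\log_2N'+2q$ and weight at most $e^{C_0L^{3/2}}$. Its error on $\mathcal A$ is at most $e^{C_0L^{3/2}}\lambda^{q/2}$. The constant $C_0$ does not depend on $q$.

Take $q=\lceil2(C_0+1)L^{5/6}\rceil$. The error is then at most $e^{-L^{3/2}}$, and the order is at most $k:=\lceil k_\epsilon+CL^{5/6}\rceil$. ∎

### D.6 Proof of Lemma 6

Fix a good mesh $Z$ and write $f=\Gamma_{\mathsf P}-\Gamma_{\mathsf P'}$. Cover $\mathcal U$ by $M\le e^{CL}$ sup-norm balls of radius $r/2$ with centres $\bar u\in\mathcal U$. On the ball about $\bar u$ we have $F_{\bar u}\ge(1-\frac1{2K})^K\ge\frac12$. By (M1), any $u\in\mathcal A$ with $F_{\bar u}(u)>0$ satisfies $\|u-\bar u\|_2\le\bar r$.

**Step 1: Some window distinguishes the models.** Suppose that $\|f(F_{\bar u})\|\le\epsilon^5/M$ for every centre. The balls of $\rho$-mass below $\epsilon^3/M$ have total mass at most $\epsilon^3$.

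For any other ball, put $A=\int F_{\bar u}\,d\rho$ and $A'=\int F_{\bar u}\,d\rho'$. Then $A\ge\epsilon^3/(2M)$ and $|A-A'|\le2\epsilon^2A$. So $A'>0$, and some $u'\in\mathcal U'$ has $F_{\bar u}(u')>0$. By Assumption 1,
$$\Big\|\int F_{\bar u}G\,d\rho-A\,G(\bar u)\Big\|_{\rho_y}+\Big\|\int F_{\bar u}G'\,d\rho'-A'G'(u')\Big\|_{\rho_y}\le CA\bar r^\gamma.$$
The two integrals differ by at most $2\epsilon^2A$. Thus $\|G(\bar u)-G'(u')\|_{\rho_y}\le C(\bar r^\gamma+\epsilon^2)$.

Using this $u'$ for every input in the ball gives
$$D(\mathsf P,\mathsf P')^2\le C(\bar r^{2\gamma}+\epsilon^3)<\epsilon^2,$$
a contradiction. So some window has $\|f(F_{\bar u})\|>\epsilon^5/M\ge e^{-CL}$.

**Step 2: Some test distinguishes the models.** Every bounded measurable $g$ satisfies $\|f(g)\|\le C\sup_{\mathcal A}|g|$. By Lemma 5, some test $\chi$ of order $k$ on $Z$ therefore has
$$\|f(\chi)\|\ge e^{-CL^{3/2}}\big(e^{-CL}-Ce^{-L^{3/2}}\big)>\sqrt\tau.$$
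Hence, with probability at least $1/2$, the mesh $Z$ contains $k$ points that separate the models.

**Step 3: Subsampling.** If $m\ge K$, use the first $K$ points of the training mesh as $Z$. If $k\le m<K$, generate the training mesh by choosing $m$ of the $K$ indices of $Z$ uniformly at random. It contains $k$ given indices with probability
$$\binom mk\Big/\binom Kk\ge\frac{(m/k)^k}{(eK/k)^k}=\Big(\frac m{eK}\Big)^k.$$
This proves the lemma. ∎

### D.7 Proof of Lemma 7

Give the product of the two Hölder balls the metric $\|u-u_0\|_\infty+\|v-v_0\|_{\rho_y}$. It has a $\zeta/8$-net $\mathcal Y$ with $\log|\mathcal Y|\le\zeta^{-C}$ (Kolmogorov and Tikhomirov, 1959).

By Lemma 1 and Assumption 1, the graph of $G$ is covered by $M\le\zeta^{-C}$ balls of radius $\zeta/8$. So the law of $(u,G(u))$ is within 1-Wasserstein distance $\zeta/4$ of a measure on $M$ points of $\mathcal Y$. Rounding its weights to multiples of $1/\lceil CM/\zeta\rceil$ costs at most another $\zeta/4$.

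At most $\exp(\zeta^{-C})$ rounded measures arise. For each one, keep one admissible model that gives rise to it. Two models with the same rounded measure are within distance $\zeta$. ∎

### D.8 Proof of Lemma 8

Let $t=\epsilon^{1/\gamma}$. In (1), take the $\bar u_i\in\mathcal U'$ to be an $L^2$ $t$-cover of $\mathcal U'$ and the $\bar y_l$ to be an $\epsilon^{1/\beta}$-cover of $[0,1]^{d_2}$, with $M,M'\le\epsilon^{-C}$. Set
$$A_{il}=G'(\bar u_i)(\bar y_l),\qquad M_u=t^{-2}\log(M/\epsilon),\qquad M_y=\epsilon^{-2/\beta}\log(M'/\epsilon).$$
Choose $n_x\le\epsilon^{-C}$ so that the quadrature error is at most $t^2$.

Up to a term independent of $i$, the $i$-th input logit is within $2M_ut^2$ of $-M_u\|u-\bar u_i\|_2^2$. Anchors whose squared distance to $u$ exceeds the minimum by more than $5t^2$ thus have total weight at most $Me^{-M_ut^2}=\epsilon$. Every other anchor has $\|u-\bar u_i\|_2\le\|u-u'\|_2+4t$, and hence
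$$\|G'(\bar u_i)-G'(u')\|_{\rho_y}\le C\big(\|u-u'\|_2^\gamma+\epsilon\big).$$
In the same way, output anchors farther than $2\epsilon^{1/\beta}$ from $y$ have total weight at most $\epsilon$. By Assumption 3, the output softmax adds an error of at most $C\epsilon$. Fact 1 now provides the Transformer. The risk bound follows from the triangle inequality on taking the infimum over $u'$. ∎
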